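# Sharp Iteration Counts for Sparseness-Enforcing Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

The closest vector with a prescribed value of Hoyer's sparseness measure can be found by finitely many alternating projections. Thom and Palm improved Hoyer's algorithm for this task and conjectured that the number of iterations is at most logarithmic in the dimensionality $n$. This paper determines the number of iterations of both algorithms at every fixed target sparseness. The conjecture is false, as linearly many iterations can be necessary. For entries from $\{0,\dots,U\}$, the worst case is found up to a factor of $1+o(1)$, uniformly in $n$ and $U$. It is the same for both algorithms, and it is $O(\log n)$ if and only if the entries have $O(\log n)$ bits. On random inputs the conjectured bound is exponentially too large, since the expected count is $\log_2\ln n+O(1)$. Finally, the simplex projection introduced by Thom and Palm saves at most a factor of two in iterations, up to an additive constant, and this factor is attained.

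## 1. Introduction

Explicit sparseness constraints are used in matrix factorization, dictionary learning and neural networks (Hoyer, 2004; Thom and Palm, 2013a; Thom et al., 2015). They are enforced by a projection. When this projection serves as a transfer function, it has to be evaluated for every sample, so its cost matters in both training and prediction.

### 1.1 The Sparseness Projection and the Logarithmic Conjecture

Hoyer (2004) measures the sparseness of a nonzero $s\in\mathbb R^n$ by $\sigma(s)=(\sqrt n-\|s\|_1/\|s\|_2)/(\sqrt n-1)$. After signs are discarded, enforcing a target sparseness $\sigma^*\in(0,1)$ amounts to a Euclidean projection onto
$$D:=\{s\in\mathbb R^n_{\ge0} : \|s\|_1=\lambda_1,\ \|s\|_2=\lambda_2\},\qquad k:=\frac{\lambda_1^2}{\lambda_2^2}=\big((1-\sigma^*)\sqrt n+\sigma^*\big)^2 .$$
The number $k\in(1,n)$ need not be an integer. With $\kappa:=(1-\sigma^*)^2$, one has $k\ge\kappa n$ and $k/n\to\kappa$. Hence both $k$ and $n-k$ are of order $n$ when $\sigma^*$ is fixed.

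Hoyer's algorithm alternates between restoring the norm constraints and projecting onto the non-negative orthant. Thom and Palm (2013a) replaced the orthant with a simplex and proved the resulting method correct. Both algorithms need at most $n$ iterations, but far fewer are observed. For random vectors with $n=10^6$, Thom and Palm report 12 to 14 iterations for Hoyer's algorithm and 9 to 10 for their own. In their Section 2.3, they conjecture that the count is $O(\log n)$.

### 1.2 Contributions of this Paper

Section 2 refutes this conjecture and replaces it with an asymptotically exact formula in terms of dimensionality and input precision. It also determines the largest factor that the simplex projection can gain on a single input. Section 3 accounts for the good behavior in experiments with matching upper and lower bounds for random and randomly perturbed inputs. Related work and conclusions follow in Sections 4 and 5.

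The proofs are given in the appendices. Appendix A reduces both algorithms to monotone maps on the integers. Appendices B, C and D treat the worst case, the comparison of the algorithms, and random inputs, respectively. Arithmetic is exact throughout.

## 2. Iteration Counts in the Worst Case

Let $\triangle:=\{s\in\mathbb R^n_{\ge0}:\sum_i s_i=\lambda_1\}$. The two algorithms differ in one step only.

**Algorithm 1.** The input is $x\in\mathbb R^n$.

1. Set $I:=\{1,\dots,n\}$ and $r:=x$.
2. Shift the entries $r_i$, $i\in I$, by a common constant so that they sum to $\lambda_1$. Then scale their deviations from their mean by a positive factor so that their Euclidean norm is $\lambda_2$. Call the result $s$, where $s_i:=0$ for $i\notin I$.
3. If $s$ is non-negative, return $s$.
4. *Hoyer:* set $r:=\max(s,0)$ and $I:=\{i\in I:s_i\ge0\}$.
   *Thom and Palm:* set $r:=\operatorname{proj}_\triangle(s)$ and $I:=\{i:r_i>0\}$.
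5. Go to step 2.

**Definition 1.** A vector $x$ is *admissible* if its largest entry occurs fewer than $k$ times. An *iteration* is one execution of step 2. The numbers of iterations of the two variants on an admissible $x$ are denoted by $N_H(x)$ and $N_{TP}(x)$.

Every vector with distinct entries is admissible. On admissible inputs step 2 is always well-defined (Lemma 8), so none of the lower bounds below relies on a tie-breaking rule.

### 2.1 Arbitrary Inputs

Without a restriction on the input, the algorithms can be forced to discard only one coordinate at a time.

**Theorem 2.** *Let $1<k<n$. The maxima of $N_H$ and of $N_{TP}$ over all admissible $x\in\mathbb R^n$ both equal $n-\lfloor k\rfloor$.*

Every iteration processes more than $k$ entries. The quadratic bound on the running time given by Thom and Palm is therefore attained for every fixed $\sigma^*$.

### 2.2 Inputs of Bounded Precision

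The vectors behind Theorem 2 have an enormous dynamic range. The main question is how many iterations a given precision permits. The answer is expressed by the following quantity.

**Definition 3.** For $A>1$ and $U\ge1$, let $\tau(A,U)$ be the unique $\tau>0$ with
$$A^{1/\tau}=1+U^{-2/\tau}.$$

**Theorem 4.** *Let $N_H^{\max}(n,U)$ and $N_{TP}^{\max}(n,U)$ be the maxima of $N_H$ and $N_{TP}$ over all admissible $x\in\{0,\dots,U\}^n$. Then:*

(a) *For all $1<k<n$ and all integers $U\ge1$,*
$$N_{TP}^{\max}(n,U)\le N_H^{\max}(n,U)\le\min\big\{n-\lfloor k\rfloor,\ U,\ \tau(n^2/k,\,2U)+4\big\}.$$

(b) *If $\sigma^*$ is fixed and $\min\{n,U\}\to\infty$, then both maxima equal*
$$(1+o(1))\cdot\min\{n-k,\ U,\ \tau(n,U)\}.$$

No relation between $n$ and $U$ is assumed in (b). Table 1, which is derived in Remark 10, evaluates $\tau$.

| Range of the entries | $\tau(n,U)$ |
|---|---|
| $U=n^{o(1)}$ | $(1+o(1))\log_2n$ |
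| $U=\sqrt n$ | $\log_\rho n$, where $\rho=(1+\sqrt5)/2$ |
| $U=n^c$ | $\log_\rho n$, where $\rho=1+\rho^{-2c}$ |
| $\ln U/\ln n\to\infty$ | $(2+o(1))\ln U/\ln(\ln U/\ln n)$ |

*Table 1: The quantity that governs the worst case.*

Hence the conjectured logarithmic bound holds exactly when $U=n^{O(1)}$. Entries with $\lceil\log_2\log_2 n\rceil$ bits already force $(1-o(1))\log_2n$ iterations. Linearly many iterations become possible at $\Theta(n\log n)$ bits per entry.

The lower bound rests on the observation that the algorithm of Thom and Palm is exactly Dinkelbach's method for a ratio built from the sorted input. The upper bound follows because Hoyer's algorithm obeys a contraction inequality of the kind known for that method.

### 2.3 Comparison of the Two Algorithms

Thom and Palm observed that their algorithm never needs more iterations than Hoyer's. By Theorem 4, the two worst cases are asymptotically equal. On individual inputs the gain is limited as follows.

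**Theorem 5.** *Let $1<k<n$. Then:*

(a) *Every admissible $x$ satisfies $N_{TP}(x)\le N_H(x)\le2N_{TP}(x)+n/k-2$.*

(b) *Some admissible $x$ satisfies $N_H(x)=n-\lfloor k\rfloor\ge2N_{TP}(x)-2$.*

Since $n/k\le1/\kappa$, the additive term is a constant for fixed $\sigma^*$, and the factor two is optimal.

## 3. Iteration Counts on Random Inputs

For $K\ge2$, let $\mathcal M(n,K)$ be the class of random vectors $x\in\mathbb R^n$ that satisfy $\mathbb E\|x\|_2^2\le n$ and whose entries are independent with densities bounded by $K$. The entries need not be identically distributed. Up to scaling, which does not affect the algorithms, this covers any bounded vector perturbed by Gaussian or uniform noise of magnitude about $1/K$.

**Theorem 6.** *Fix $\sigma^*$. There are constants $c,C>0$ depending only on $\sigma^*$ such that the following holds.*

(a) *Every $x\in\mathcal M(n,K)$ satisfies $\mathbb EN_H\le\log_2\ln n+C\ln K$.*

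(b) *Let the entries be independent copies of a variable $X$ with bounded density and finite fourth moment. Suppose the density is bounded away from zero near a point $\alpha^*$ with $(\mathbb E(X-\alpha^*)_+)^2=\kappa\,\mathbb E(X-\alpha^*)_+^2$. Then both $\mathbb EN_H$ and $\mathbb EN_{TP}$ equal $\log_2\ln n+O(1)$, where the implied constant depends on $X$ and $\sigma^*$.*

(c) *For $2\le K\le n$, some $x\in\mathcal M(n,K)$ satisfies $N_{TP}\ge c\ln K$ almost surely.*

The point $\alpha^*$ is the limit of the threshold below which the projection sets entries to zero. The hypothesis of (b) holds for normal entries and every $\sigma^*$. It holds for uniform entries when $\sigma^*>1-\sqrt3/2$. In these cases the expected number of iterations saved by the simplex projection stays bounded as $n$ grows.

Taken together, the three parts show that the largest expected count over $\mathcal M(n,K)$ is $\Theta(\ln\ln n+\ln K)$ for both algorithms, whenever $n\ge3$ and $2\le K\le n$.

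## 4. Related Work

Other methods for the sparseness projection are discussed first, followed by iteration bounds for related algorithms.

### 4.1 Algorithms for the Sparseness Projection

Hoyer (2004) and Thom and Palm (2013a) give the bound of $n$ iterations together with experiments. No sharper analysis of either algorithm appears to have been published.

Later work avoided the alternating projections. Potluru et al. (2013) compute the projection in quasilinear time by sorting. Thom and Palm (2013b) and Thom et al. (2015) find a shrinkage threshold by bisection, which takes linear time at fixed precision. Liu et al. (2019) search the breakpoints of a piecewise quadratic function. Accordingly, the lower bounds proved here concern the two alternating algorithms and not the projection problem itself.

Several prerequisites come from these papers. The formula for the threshold $a_d$ and the monotonicity of the norm ratio used in Appendix D appear in Thom and Palm (2013b). Thom et al. (2015) showed that the working vector remains an affine function of the input on its support. The quadratics $\varphi_d$ and their ordering in Lemma 11(a) are from Liu et al. (2019, Lemma 3.2). Short proofs are included below.

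### 4.2 Simplex Projections and Dinkelbach's Method

The closest precedent for Theorem 2 concerns the simplex projection algorithm of Michelot (1986), for which Condat (2016) exhibits an input with quadratic running time. Cominetti et al. (2014) study Newton's method for the more general quadratic knapsack problem. Dai and Chen (2022) analyze simplex projections of random vectors. These problems have no sphere constraint.

The method of Dinkelbach (1967) is Newton's method applied to a fractional program. Lemma 11(b) is modeled on the standard inequality for this method (Radzik, 1998; see also Dadush et al., 2020, Lemma 3.1), and its use for precision-dependent upper bounds is also standard. Hoyer's algorithm solves a quadratic equation in each step, so the inequality is proved for it separately. The matching integer construction and Theorems 5 and 6 do not follow from this general theory.

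## 5. Conclusions

This paper determined the iteration counts of the alternating algorithms for the sparseness-enforcing projection at fixed target sparseness. They are linear in the worst case, logarithmic in the worst case over entries with logarithmically many bits, and doubly logarithmic on random inputs. In each setting the two algorithms have the same leading term. On a single input, the simplex projection can halve the number of iterations, and it cannot do asymptotically better.

## Appendix A. Notation and Prerequisites

This appendix describes both algorithms through the size of the index set $I$ alone. They commute with permutations, so $x$ is taken to be admissible and sorted, $x_1\ge\dots\ge x_n$. Write $u_+:=\max(u,0)$ and
$$F(t):=\sum_{i=1}^n(x_i-t)_+ .$$
This function is $n$-Lipschitz, and it is a strictly decreasing bijection from $(-\infty,x_1]$ to $[0,\infty)$. For $1\le d\le n$ put
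$$\mu_d:=\frac1d\sum_{i\le d}x_i,\qquad V_d:=\sum_{i\le d}(x_i-\mu_d)^2,\qquad z_d:=\frac1k-\frac1d,$$
$$w_d:=F(x_d)=d(\mu_d-x_d),\qquad G_d:=V_d-z_dw_d^2 .$$
For $d\ge2$ one has $w_d=(d-1)(\mu_{d-1}-x_d)$ and $V_d-V_{d-1}=\frac{d-1}{d}(\mu_{d-1}-x_d)^2$. Therefore
$$w_d-w_{d-1}=(d-1)(x_{d-1}-x_d),\qquad V_d-V_{d-1}=(z_d-z_{d-1})\,w_d^2, \tag{1}$$
and consequently
$$G_d=V_{d-1}-z_{d-1}w_d^2=G_{d-1}-z_{d-1}(w_d^2-w_{d-1}^2). \tag{2}$$
If $d>k$, then $z_d>0$, and $V_d>0$ by admissibility. For such $d$ define
$$\theta_d:=V_d/z_d,\qquad a_d:=\mu_d-\sqrt{\theta_d}/d,\qquad b_d:=F^{-1}\big(\sqrt{\theta_d}\big).$$
Direct substitution gives
$$\sum_{i\le d}(x_i-a_d)=\sqrt{\theta_d},\qquad\sum_{i\le d}(x_i-a_d)^2=\theta_d/k. \tag{3}$$

**Lemma 7.** *There is an integer $d^*\in(k,n]$ with the following properties.*

(a) *For $d>k$, the conditions $d\le d^*$, $G_d\ge0$ and $x_d\ge a_d$ are equivalent.*

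(b) *On $\{d^*,\dots,n\}$, $\theta_d$ is strictly increasing and $a_d$ is strictly decreasing.*

(c) *With $\alpha:=a_{d^*}$ and $\ell:=\sqrt{\theta_{d^*}}$, one has $d^*=\#\{i:x_i\ge\alpha\}$ and $F(\alpha)=\ell$.*

**Proof.** (a) One has $G_1=0$. By (2), $G_d$ is non-decreasing up to $d=\lfloor k\rfloor+1$ and non-increasing afterwards. Let $d^*$ be the last index with $G_d\ge0$. For $d>k$, both $G_d\ge0$ and $x_d\ge a_d$ mean $w_d\le\sqrt{\theta_d}$.

(b) Let $d>d^*$. By (1), $\theta_d$ is a convex combination of $\theta_{d-1}$ and $w_d^2$ with positive weights. As $w_d^2>\theta_d$, it follows that $\theta_{d-1}<\theta_d$. Since $x_d<a_d$,
$$\sum_{i<d}(x_i-a_d)>\sqrt{\theta_d}>\sqrt{\theta_{d-1}}=\sum_{i<d}(x_i-a_{d-1}),$$
so $a_d<a_{d-1}$.

(c) By (a) and (b), $x_{d^*}\ge\alpha$, and $x_d<a_d<\alpha$ for $d>d^*$. Now (3) yields $F(\alpha)=\ell$. ∎

For $d>d^*$ define
$$f_H(d):=\#\{i:x_i\ge a_d\},\qquad f_{TP}(d):=\#\{i:x_i>b_d\}=\#\{i:w_i^2<\theta_d\},$$
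and let $f_H(d^*):=f_{TP}(d^*):=d^*$.

**Lemma 8.** *The following holds.*

(a) *For $d>d^*$, one has $a_d<b_d<\alpha$ and $d^*\le f_{TP}(d)\le f_H(d)<d$. Both maps are non-decreasing.*

(b) *In every iteration $I=\{1,\dots,d\}$ for some $d\ge d^*$. The algorithm stops if and only if $d=d^*$. Otherwise $d$ is replaced with $f_H(d)$ or $f_{TP}(d)$, according to the variant.*

(c) *$N_{TP}\le N_H\le n-\lfloor k\rfloor$.*

**Proof.** (a) From $x_d<a_d$, (3) and Lemma 7 follows $F(a_d)>\sqrt{\theta_d}>\ell$. Hence $x_d<a_d<b_d<\alpha$, which gives the inequalities. Monotonicity follows from Lemma 7(b).

(b) Assume inductively that $I=\{1,\dots,d\}$ with $d\ge d^*$, and that on $I$ the entry $r_i$ is a strictly increasing affine function of $x_i$. As $V_d>0$, step 2 is well-defined. By (3), it yields
$$s_i=\lambda_1(x_i-a_d)/\sqrt{\theta_d}\qquad(i\le d).$$
By Lemma 7(a), this vector is non-negative exactly when $d=d^*$. Otherwise Hoyer's variant keeps the indices with $x_i\ge a_d$.

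The simplex projection has the form $\max(s-t,0)$ for a real number $t$ (Chen and Ye, 2011, Theorem 2.2). Here $t>0$, because the positive entries of $s$ sum to more than $\lambda_1$. Thus $r_i=\lambda_1(x_i-b)_+/\sqrt{\theta_d}$ for all $i$, with some $b>a_d$. The condition $\sum_ir_i=\lambda_1$ forces $b=b_d$. In both variants the induction hypothesis is preserved.

(c) The first inequality follows by induction from (a). The second holds because $d$ decreases strictly and stays above $k$. ∎

By (1), $f_{TP}(d)$ minimizes $V_i-\theta_dz_i$ over $i$. The algorithm of Thom and Palm is therefore Dinkelbach's method for minimizing $V_i/z_i$ over $i>k$. The constructions below use this description in the following form.

**Corollary 9.** *If $d^*\le d_1<\dots<d_T\le n$ and $\theta_{d_j}>w_{d_{j-1}}^2$ for $2\le j\le T$, then $N_{TP}\ge T$.*

**Proof.** The hypothesis gives $f_{TP}(d_j)\ge d_{j-1}$. By monotonicity, iteration $l$ has $|I|\ge d_{T+1-l}$, which exceeds $d^*$ for $l<T$. ∎

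**Remark 10.** The equation of Definition 3 can be written as $e^{-u/\tau}+e^{-v/\tau}=1$ with $u=\ln A$ and $v=\ln(AU^2)$. Its solution is unique, increasing in $u$ and $v$, and homogeneous of degree one in $(u,v)$. Changing $u$ and $v$ by factors $1+o(1)$ therefore changes $\tau$ by such a factor. This gives the first row of Table 1, as $\tau(n,1)=\log_2n$. For fixed $\sigma^*$ it also gives
$$\tau(n^2/k,2U)=(1+o(1))\,\tau(n,U)\quad\text{uniformly in }U. \tag{4}$$
The next two rows follow by putting $\rho=n^{1/\tau}$. For the last row, let $c=\ln U/\ln n\to\infty$ and $y=\ln n/\tau$, so that $e^y-1=e^{-2cy}$. Then $y\to0$ and $2cy=\ln(1/y)+o(1)$, whence $y=(1+o(1))\ln c/(2c)$.

## Appendix B. Proofs of the Worst-Case Bounds

This appendix proves Theorem 2 and then the two halves of Theorem 4.

### B.1 Arbitrary Inputs

**Proof of Theorem 2.** By Lemma 8(c), it suffices to find $x$ with $N_{TP}\ge n-\lfloor k\rfloor$. Let $p:=\lfloor k\rfloor+1$, $x_1:=0$ and $x_2:=\dots:=x_p:=-1$. This determines $\theta_p$. Choose $M\ge n^2$ with $M^2>\theta_p$, and put $x_{p+j}:=-M^j$ for $1\le j\le n-p$.

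If $p<n$, then $w_{p+1}\ge M$, so $G_{p+1}<0$ by (2). Thus $d^*=p$. For $d>p$ one has $w_d\ge|x_d|=M|x_{d-1}|>n\,w_{d-1}$. With (1) and $z_d<1$ follows
$$\theta_d\ge(z_d-z_{d-1})w_d^2\ge w_d^2/n^2>w_{d-1}^2 .$$
Corollary 9 applies to $p,p+1,\dots,n$. ∎

### B.2 A Contraction Inequality

Let $n=n_1>\dots>n_N=d^*$ be the sizes of $I$ in Hoyer's algorithm. Put
$$t_j:=a_{n_j},\qquad m_j:=\mu_{n_j},\qquad q_j:=n_j(n_j-k).$$
Then $t_j$ is strictly increasing, $m_j$ is non-decreasing, $t_j<m_j$, and
$$x_{n_j}<t_j\le x_{n_{j+1}}\qquad(j<N). \tag{5}$$
For $d>k$ consider the quadratic
$$\varphi_d(t):=\Big(\sum_{i\le d}(x_i-t)\Big)^2-k\sum_{i\le d}(x_i-t)^2=d(d-k)(\mu_d-t)^2-kV_d .$$
It vanishes at $a_d$ by (3). For $2\le j\le N$ define
$$h_j:=\varphi_{n_j}(t_{j-1})=q_j(t_j-t_{j-1})(2m_j-t_j-t_{j-1})>0. \tag{6}$$

**Lemma 11.** *The following holds.*

(a) *If $k<d'\le d$ and $t\le x_d$, then $\varphi_{d'}(t)\le\varphi_d(t)$.*

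(b) *For $2\le j<N$, one has $h_{j+1}/h_j+q_{j+1}/q_j\le1$.*

**Proof.** (a) Let $d'<i\le d$ and $u:=x_i-t\ge0$. Then
$$\varphi_i(t)-\varphi_{i-1}(t)=2u\sum_{l<i}(x_l-t)+(1-k)u^2\ge(2i-1-k)u^2\ge0 .$$

(b) By (5) and (a),
$$h_j\ge\varphi_{n_{j+1}}(t_{j-1})=h_{j+1}+q_{j+1}(t_j-t_{j-1})(2m_{j+1}-t_j-t_{j-1}).$$
As $m_{j+1}\ge m_j$, the last term is at least $h_j\,q_{j+1}/q_j$. ∎

**Proof of Theorem 4(a).** The bound $n-\lfloor k\rfloor$ and the comparison of the algorithms are Lemma 8(c). By (5) and admissibility, $x_{n_1}<\dots<x_{n_N}<x_1$. These are integers in $[0,U]$, so $N\le U$.

For the third bound, assume $N\ge5$. By (5),
$$t_{N-1}>x_{n_{N-1}}\ge x_{n_{N-2}}+1\ge t_{N-3}+1 .$$
Hence $t_l-t_{l-1}\ge1/2$ for some $l\in\{N-2,N-1\}$, and (6) gives $h_l\ge q_l/4$. Further, $h_2\le q_2(m_2-t_1)^2\le q_2U^2$. Since $n_l\ge d^*+1>k+1$, also $q_l/q_2\ge k/n^2$.

Put $T:=l-2\ge N-4$. Averaging Lemma 11(b) over $2\le j<l$ and applying the inequality of arithmetic and geometric means yields
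$$1\ge\Big(\frac{h_l}{h_2}\Big)^{1/T}+\Big(\frac{q_l}{q_2}\Big)^{1/T}\ge\Big(\frac k{n^2}\Big)^{1/T}\big(1+(2U)^{-2/T}\big).$$
This is equivalent to $T\le\tau(n^2/k,2U)$. ∎

### B.3 Construction of Hard Integer Inputs

The hard inputs consist of blocks of equal entries. A parameter $\beta$ trades the growth of the gaps between the blocks against the growth of the block sizes.

**Lemma 12.** *Let $k\ge2$, $\beta\ge1$, $\gamma:=1+\beta^{-2}$, and let $T\ge2$ be an integer. Suppose that both of the following conditions hold:*

(i) *$T^2\beta^T\le U$, or $\beta=1$ and $T\le U$;*

(ii) *$2T\gamma^T\le k(n-k)/n$, or $k+2+T\lceil n^2/(k\beta^2)\rceil\le n$.*

*Then some admissible $x\in\{0,\dots,U\}^n$ has $N_{TP}(x)\ge T$.*

**Proof.** *Block sizes.* It is first shown that there are integers $\lceil k\rceil+1=d_1<\dots<d_T\le n$ such that $Z_j:=z_{d_j}$ satisfies
$$Z_j\ge\gamma Z_{j-1}\qquad(2\le j\le T). \tag{7}$$
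Under the first alternative of (ii), choose each $d_j$ as small as possible. One has $Z_1\le2/k^2$, and the increments of $z$ beyond $d_1$ are at most $1/k^2$. Inductively,
$$Z_j\le\gamma Z_{j-1}+1/k^2\le2j\gamma^{j-1}/k^2\le z_n ,$$
so each $d_j$ exists and is at most $n$. Under the second alternative, let $d_j-d_{j-1}:=m:=\lceil n^2/(k\beta^2)\rceil$. Then $d_T\le n$ and
$$\frac{Z_j}{Z_{j-1}}-1=\frac{km}{d_j(d_{j-1}-k)}\ge\frac{km}{n^2}\ge\beta^{-2}.$$

*Entries.* Let $\delta_1:=1$ and $\delta_j:=\lceil\beta\delta_{j-1}\rceil$. Then $\delta_j\le j\beta^{j-1}$, and $\delta_j=1$ if $\beta=1$. By (i), $\delta_1+\dots+\delta_T\le U$. With $d_0:=\lceil k\rceil-1$, define
$$x_i:=\begin{cases}U,&i\le d_0,\\ U-\delta_1-\dots-\delta_j,&d_{j-1}<i\le d_j,\ 1\le j\le T,\\ 0,&i>d_T.\end{cases}$$
This vector is admissible because $d_0<k$.

By (1), $w_i$ has a constant value $W_j$ on block $j$, where $W_0=0$ and $W_j-W_{j-1}=d_{j-1}\delta_j$. Each of these increments is at least $\beta$ times the preceding one. Summation gives $W_j\ge\beta W_{j-1}$ for $j\ge1$. Factoring the differences of squares then yields
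$$W_j^2-W_{j-1}^2\ge\beta^2\,(W_{j-1}^2-W_{j-2}^2)\qquad(2\le j\le T). \tag{8}$$

*Position of $d^*$.* One has $G_{d_1}=-z_{d_0}W_1^2$ and $W_2>2W_1$. Moreover,
$$-z_{d_0}\le\frac1{k(k-1)}\le\frac3{k(k+1)}\le3Z_1 .$$
Thus $G_{d_1+1}=G_{d_1}-Z_1(W_2^2-W_1^2)<0$, which means $d^*\le d_1$.

*Slow progress.* The claim is that $V_{d_j}>Z_jW_{j-1}^2$ for $1\le j\le T$. This is clear for $j=1$. For $j\ge2$, (1) and the induction hypothesis give
$$\begin{aligned}V_{d_j}-Z_jW_{j-1}^2&>Z_{j-1}W_{j-2}^2+(Z_j-Z_{j-1})W_j^2-Z_jW_{j-1}^2\\&=(Z_j-Z_{j-1})(W_j^2-W_{j-1}^2)-Z_{j-1}(W_{j-1}^2-W_{j-2}^2).\end{aligned}$$
The last expression is non-negative by (7) and (8). Hence $\theta_{d_j}>w_{d_{j-1}}^2$, and Corollary 9 applies. ∎

**Proof of Theorem 4(b).** The upper bound follows from (a) and (4). For the lower bound, fix $\varepsilon\in(0,1)$ and put
$$\tau:=\tau(n,U),\qquad L:=\ln n,\qquad T:=\big\lfloor(1-\varepsilon)\min\{n-k,U,\tau\}\big\rfloor .$$
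Then $T\to\infty$, since $\tau\ge\log_2n$. It suffices to verify the conditions of Lemma 12 for large $n$ and $U$. Note that $k(n-k)/n$ is of order $n$. In each of the following cases, the $o(1)$ terms are uniform in $U$.

*Case 1: $\ln U\le L^{1/2}$.* Take $\beta:=1$, so that (i) holds. Since $\tau=(1+o(1))\log_2n$, one has $2T\gamma^T\le n^{1-\varepsilon+o(1)}$, which gives (ii).

*Case 2: $\ln U>L^{1/2}$ and $\ln\tau\le L^{1/3}$.* Take $\beta:=U^{1/\tau}$, so that $\gamma=n^{1/\tau}$ by Definition 3. Here $T=n^{o(1)}$ and $T=U^{o(1)}$. Therefore $T^2\beta^T\le U^{1-\varepsilon+o(1)}$ and $2T\gamma^T\le n^{1-\varepsilon+o(1)}$.

*Case 3: $\ln\tau>L^{1/3}$.* Take $\beta:=\sqrt{\tau L}$. Here $\ln L=o(\ln\tau)$ and $U^{-2/\tau}=e^{L/\tau}-1\le2L/\tau$. Consequently
$$\ln U\ge(1-o(1))\,\tfrac\tau2\ln\tau,\qquad\ln(T^2\beta^T)\le(1-\varepsilon+o(1))\,\tfrac\tau2\ln\tau,$$
which gives (i). Finally,
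$$k+2+T\Big\lceil\frac{n^2}{k\beta^2}\Big\rceil\le k+2+(1-\varepsilon)(n-k)+\frac n{\kappa L}\le n ,$$
which gives (ii). ∎

## Appendix C. Proof of the Comparison Theorem

This appendix shows that two orthant steps achieve at least as much as one simplex step, unless the second of them discards more than $k$ entries.

**Lemma 13.** *Let $d\ge d^*$, $d':=f_H(d)$ and $d'':=f_H(d')$. If $d'-d''\le k$, then $d''\le f_{TP}(d)$.*

**Proof.** The claim is clear if $d'=d^*$, so let $d'>d^*$. Put
$$\xi:=a_{d'}-a_d>0,\qquad\nu:=d'-k,\qquad A:=F(a_d)=d'(\mu_{d'}-a_d).$$
By (3) and $x_d<a_d$, the first expression for $\varphi_{d'}$ gives $\varphi_{d'}(a_d)>A^2-\theta_d$. The second expression and $\varphi_{d'}(a_{d'})=0$ give
$$\varphi_{d'}(a_d)=2\nu\xi A-d'\nu\xi^2\le A^2-(A-\nu\xi)^2 .$$
Thus $A-\nu\xi<\sqrt{\theta_d}$. There are $d''\ge\nu$ entries that are at least $a_{d'}$, so
$$F(a_{d'})\le A-d''\xi<\sqrt{\theta_d}=F(b_d).$$
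Hence $a_{d'}>b_d$, and the claim follows. ∎

**Proof of Theorem 5.** (a) The first inequality is Lemma 8(c). Extend Hoyer's sequence by $n_j:=d^*$ for $j>N_H$, and call $j$ *long* if $n_j-n_{j+1}>k$. There are at most $(n-k)/k$ long indices.

Let $j_1:=1$. Given $j_l$, take the least $j\ge j_l$ such that $j+1$ is not long, and set $j_{l+1}:=j+2$. By Lemma 13,
$$n_{j_{l+1}}\le f_{TP}(n_j)\le f_{TP}(n_{j_l}).$$
Inductively, $n_{j_l}$ is at most the size of $I$ in iteration $l$ of the algorithm of Thom and Palm. For $l=N_{TP}$ this gives $N_H\le j_l$. Each long index is skipped at most once, so $j_l\le1+2(l-1)+(n-k)/k$, as claimed.

(b) Take the first $\min\{p+1,n\}$ entries from the proof of Theorem 2, so that $d^*=p=\lfloor k\rfloor+1$ for every sorted continuation. For $d=p+2,\dots,n$, choose $x_d$ as follows. The number $a_d$ depends only on $x_1,\dots,x_d$ and is continuous in $x_d$. It exceeds $x_{d-1}$ when $x_d=x_{d-1}$, by Lemma 7(a). It tends to $-\infty$ with $x_d$, because $a_d<\mu_d$. Hence some $x_d<x_{d-1}$ gives $a_d=x_{d-1}$.

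For the resulting vector, $f_H(d)=d-1$ for all $d>p$. Since $b_d>a_d$, one has $f_{TP}(d)\le d-2$ for $d\ge p+2$. Therefore $N_H=n-\lfloor k\rfloor$ and $N_{TP}\le1+\lceil(N_H-1)/2\rceil\le1+N_H/2$. ∎

## Appendix D. Proofs for Random Inputs

In this appendix $\sigma^*$ is fixed and $\eta:=n^{-1/3}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\sigma^*$, and in the proof of Theorem 6(b) also on $X$. Since $1\le N_{TP}\le N_H\le n$, it may be assumed that $n$ is large.

**Lemma 14.** *Let the entries of $x$ be independent with continuous distributions. With probability at least $1-1/n$, the number of entries in every interval differs from its expectation by at most $n^{3/5}$.*

**Proof.** Choose points $t$ at which $\mathbb E\#\{i:x_i\le t\}$ equals $1,\dots,n-1$. By Hoeffding's inequality, the count deviates by more than $n^{3/5}/4$ at one of these points with probability at most $2n\exp(-n^{1/5}/8)\le1/n$. Otherwise, by monotonicity, the deviation is at most $n^{3/5}/4+1$ on every half-line. ∎

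The next lemma is deterministic. It shows that Hoyer's thresholds converge first linearly and then quadratically.

**Lemma 15.** *Let $M\ge2$ and $V_n\le nM^2$. Suppose that every interval of length $g$ contains at most $(g+\eta)n$ entries. Put $g_j:=\alpha-t_j$ for $j<N_H$, and $g_j:=0$ otherwise. Then:*

(a) *$g_j\le CM^6\,4^{-j}$.*

(b) *If $g_j\le1$, then $g_{j+1}\le CM^2g_j\max\{g_j,\eta\}$.*

(c) *If any two entries differ by more than $n^{-3}$, then $N_H\le\log_2\ln n+C\ln M$.*

**Proof.** An interval of length $\kappa/4$ contains at most $k/2$ entries. Since $d^*>k$, this implies
$$\ell\ge\tfrac k2\cdot\tfrac\kappa4\ge cn,\qquad V_{d^*}\ge\tfrac k2\big(\tfrac\kappa8\big)^2\ge cn .$$
Also $\theta_{d^*}\le\theta_n=V_n/z_n\le Cn^2M^2$. Hence
$$z_{d^*}=\frac{V_{d^*}}{\theta_{d^*}}\ge\frac c{nM^2},\qquad d^*-k=kd^*z_{d^*}\ge\frac{cn}{M^2}. \tag{9}$$

(a) Let $j<N_H$. By the Cauchy–Schwarz inequality and (3),
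$$h_2\le F(t_1)^2\le n\theta_n/k\le Cn^2M^2 .$$
By Lemma 11(b), the product $h_iq_i$ shrinks by a factor of at least four in each iteration. By (9), $q_2/q_{j+1}\le CM^2$. Thus $h_{j+1}\le Cn^2M^44^{-j}$. On the other hand, Lemma 11(a) and $d^*(\mu_{d^*}-\alpha)=\ell$ give
$$h_{j+1}\ge\varphi_{d^*}(t_j)\ge2(d^*-k)\,\ell g_j\ge cn^2M^{-2}g_j .$$

(b) It may be assumed that $j+1<N_H$. Put $d:=n_{j+1}$ and $p:=d-d^*$. The entries with $d^*<i\le d$ lie in $[t_j,\alpha)$. Hence $p\le(g_j+\eta)n$, and for these $i$ one has $\ell<w_i\le\ell+ng_j$. As $g_j\le1$ and $\ell\ge cn$, this gives $w_i^2-\ell^2\le C\ell ng_j$. Summing (1) yields
$$\theta_d-\ell^2=\frac1{z_d}\sum_{d^*<i\le d}\frac{w_i^2-\ell^2}{i(i-1)}. \tag{10}$$
With (9) and $z_d\ge z_{d^*}$ follows
$$\sqrt{\theta_d}-\ell\le\frac{\theta_d-\ell^2}{2\ell}\le CM^2pg_j .$$
By (3), $\sqrt{\theta_d}=\sum_{i\le d}(x_i-t_{j+1})\ge\ell-pg_j+dg_{j+1}$. Together these give $g_{j+1}\le CM^2g_j\,p/n$, as required.

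(c) Let $B=CM^2\ge1$ be the coefficient in (b). If $B>n^{1/6}$, then $\ln n\le C\ln M$, and (a) gives $g_j\le n^{-3}$ for some $j\le C\ln M$.

Now let $B\le n^{1/6}$. By (a), $Bg_j\le1/e$ after at most $C\ln M$ iterations. From then on, (b) gives $Bg_{j+1}\le(Bg_j)^2$ as long as $g_j>\eta$. Hence $g_j\le\eta$ after at most $\lceil\log_2\ln n\rceil$ further iterations. Each later iteration multiplies $g_j$ by at most $B\eta\le n^{-1/6}$, so sixteen more give $g_j\le n^{-3}$.

In both cases, either the algorithm has stopped or $[t_j,\alpha)$ contains at most one entry. In the latter event $n_{j+1}\le d^*+1$. Thus $N_H\le j+2$. ∎

**Proof of Theorem 6.** (a) Let $M:=K\max\{1,\|x\|_2/\sqrt n\}$. Jensen's inequality gives $\mathbb E\ln M\le\ln K+\frac12\ln2$. Replace $x$ with $Kx$, which does not change $N_H$. Now $V_n\le nM^2$, and all densities are bounded by one.

Two entries lie within $n^{-3}$ of each other with probability at most $\binom n2\cdot2n^{-3}\le1/n$. By Lemma 14, all hypotheses of Lemma 15(c) therefore hold with probability at least $1-2/n$. The remaining event contributes at most $2$ to $\mathbb EN_H$.

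(b) The upper bound follows from (a) after rescaling. For the lower bound, let
$$P_0(t):=\mathbb P(X>t),\qquad P_1(t):=\mathbb E(X-t)_+,\qquad P_2(t):=\mathbb E(X-t)_+^2 .$$
The ratio $\psi:=P_1^2/P_2$ has derivative $2P_1(P_1^2-P_0P_2)/P_2^2$. By the Cauchy–Schwarz inequality, this is negative wherever $P_0>0$. The same computation between consecutive entries shows that the empirical counterpart $\psi_n$ is non-increasing on $(-\infty,x_1)$. By hypothesis $\psi(\alpha^*)=\kappa$, and by (3) $\psi_n(\alpha)=k/n\to\kappa$.

Fix $\varepsilon\in(0,1)$ such that the density is at least $c$ on $[\alpha^*-2\varepsilon,\alpha^*+2\varepsilon]$. Chebyshev's inequality, applied to the empirical moments at $\alpha^*\pm\varepsilon$, gives
$$\psi_n(\alpha^*-\varepsilon)>k/n>\psi_n(\alpha^*+\varepsilon)$$
with probability $1-O(1/n)$. On this event $|\alpha-\alpha^*|<\varepsilon$. Assume that it occurs, together with the event of Lemma 14.

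Let $\eta\le g\le\varepsilon$. Consider an iteration of the algorithm of Thom and Palm in which $I=\{1,\dots,d\}$ contains all $i$ with $x_i>\alpha-g$. At least $cng$ entries lie in $(\alpha-g,\alpha-g/2]$. Hence $d>d^*$, and the iteration is not the last one. Each of these entries has $w_i-\ell\ge kg/2$.

By (10), $\theta_d$ is a weighted mean of $\ell^2$ and the numbers $w_i^2>\ell^2$ with $d^*<i\le d$. Each of the latter has weight at least $k/n^2$. Concavity of the square root gives
$$F(b_d)-F(\alpha)=\sqrt{\theta_d}-\ell\ge\frac k{n^2}\cdot cng\cdot\frac{kg}2 .$$
Since $F$ is $n$-Lipschitz, $\alpha-b_d\ge c_0g^2$ for a constant $c_0\in(0,1]$. The next index set thus contains all $i$ with $x_i>\alpha-c_0g^2$.

Starting from $g=\varepsilon$, iteration $j$ is therefore not the last one as long as $(c_0\varepsilon)^{2^{j-1}}/c_0\ge\eta$. Hence $N_{TP}\ge\log_2\ln n-C$ with probability $1-O(1/n)$, and the bound on the expectation follows.

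(c) It may be assumed that $K$, and hence $n$, exceeds a large constant. Let $T:=\lfloor\log_{36}K\rfloor\ge2$. Then $4^T\le\sqrt n\le k^2z_n$. For $1\le j\le T$, let $d_j$ be the least integer with $z_{d_j}\ge4^{j-T}z_n$, so that $d_T=n$. As $z_{d_1}\ge4/k^2$, one has $d_1-1>k$, and the relevant increments of $z$ are at most $1/k^2$. Hence $z_{d_j}\le2\cdot4^{j-T}z_n$, and so $z_{d_j}\ge2z_{d_{j-1}}$ for $j\ge2$.

Put $d_0:=0$. Draw the entries with $d_{j-1}<i\le d_j$ independently and uniformly from
$$[-3^{j-T},\ -3^{j-T}+1/K].$$
This vector belongs to $\mathcal M(n,K)$, and sorting it preserves the blocks.

Let $j\ge2$ and $d:=d_{j-1}$. The first $j-1$ blocks lie in $[-3^{j-1-T},0]$, and block $j$ lies at least $3^{j-1-T}$ below them. By (1),
$$w_{d+1}-w_d\ge d\cdot3^{j-1-T}\ge w_d .$$
Therefore $\theta_{d_j}\ge(1-z_d/z_{d_j})\,w_{d+1}^2\ge w_{d+1}^2/2>w_d^2$. Finally, (2) gives
$$G_{d_1+1}\le\frac{d_1}{K^2}-36^{-T}z_nd_1^2\le\frac{d_1}K\Big(\frac1K-\frac{n-k}n\Big)<0 .$$
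Thus $d^*\le d_1$, and Corollary 9 yields $N_{TP}\ge T$. ∎
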